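# The Optimal Error of Differentially Private Shapley Values for Regularized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability bounds the marginal contribution of a data point to a coalition of size $k$ by $O(1/k)$, and this bound has been used to release Shapley values privately. Stability alone cannot give error below order $1/n$, the size of an equal share among $n$ points. We ask whether regularized empirical risk minimization, the standard example of a stable learner, is really this hard to value privately. It is not. For every convex Lipschitz loss, in any dimension and without smoothness, we answer a Shapley query with $\epsilon$-differential privacy and error $O(\epsilon^{-1/2}n^{-5/4})$ on average over the points, for $n^{-1/2}\le\epsilon\le1$. The exponent $5/4$ is optimal, already for L2-regularized regression with the absolute loss. When contributors may pool their answers, the optimal error for linear predictors with a strongly convex regularizer is $\Theta(\rho^{-1/6}n^{-7/6})$ under joint $\rho$-zero-concentrated differential privacy.

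## 1 Introduction

The Shapley value is a standard rule for dividing the credit for a trained model among its data points [2, 3]. The value of one point depends on all the others, so telling a contributor what her data is worth discloses something about everyone else.

Watson, Andreeva, Yang and Sarkar [1] proposed to control this disclosure through diminishing returns. For a uniformly stable learner, a point changes the utility of a coalition of size $k$ by $O(c/k)$, where $c$ is a stability constant. Their Layered Shapley Algorithm uses this bound to sample coalitions and to calibrate Laplace noise. Their privacy theorem is stated for regularized empirical risk minimization (ERM).

The same bound shows that every Shapley value is $O(c\ln n/n)$. The sensitivity bound in [1] has this order too, and amplification by sampling helps there only when the permitted error exceeds $c/\sqrt n$. Some loss is unavoidable: under stability alone, every private algorithm has error $\Omega(c/n)$ per point (Subsection 3.5). The total misallocated value is then a constant, however large the dataset.

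This raises a question. *Is regularized ERM as hard to value privately as a general stable learner?* The usual test suggests that it is. With a nonsmooth loss, one point can move the value of another by $\Omega(c/n)$. We show that convexity prevents this from happening to many points at once, and we determine how much can be gained.

**Our contributions.** We mix the validation loss into the training objective with a small weight. The resulting *tilted* game has diminishing returns of second order: one point changes the marginal contribution of another by an amount proportional to $1/k^2$. Its Shapley values are close to the original ones for most points (Subsection 3.1).

Layered sampling of the tilted game gives an $\epsilon$-differentially private estimate of the original Shapley value with average error $O(c\,\epsilon^{-1/2}n^{-5/4})$ (Subsection 3.2). For fixed $\epsilon$, the total misallocated value therefore tends to zero. The guarantee holds for every dataset and covers support vector machines and logistic regression.

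Subsection 3.3 gives a lower bound. It matches up to a constant when $\epsilon$ is constant or at most $1/(17\ln n)$, and up to $O(\sqrt{\ln n})$ in between.

Subsection 3.4 protects each point against all other contributors together. For linear predictors, the optimal error is then $\Theta(c\,\rho^{-1/6}n^{-7/6})$, which is still polynomially below the stability limit.

Related work is discussed in Section 4. The paper is theoretical, and the proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Shapley value of regularized ERM

Let $D=(z_1,\dots,z_n)$ and $N=\{1,\dots,n\}$. Models are vectors $w\in\mathbb R^d$, and no bound depends on $d$. We assume that:

- each loss $\ell_j=\ell(\cdot,z_j)$ is convex and $G$-Lipschitz;
- the regularizer $R$ is public and $\lambda$-strongly convex;
- the validation loss $U$ is public, convex and $G$-Lipschitz.

Put $c=G^2/\lambda$. Let $L_C=|C|^{-1}\sum_{j\in C}\ell_j$, with $L_\emptyset=0$. A coalition $C$ trains the model $w_C=\arg\min(L_C+R)$ and has utility $v(C)=-U(w_C)$.

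For any set function $g$, write $g_i(C)=g(C\cup\{i\})-g(C)$. Let $\phi_i^k(g)$ be the mean of $g_i(C)$ over the $(k-1)$-subsets $C$ of $N\setminus\{i\}$. We call $k$ the *layer*. The Shapley value is
$$\varphi_i=\frac1n\sum_{k=1}^n\phi_i^k(v).$$
The error of estimates $\hat\varphi_1,\dots,\hat\varphi_n$ on a dataset is
$$\operatorname{err}=\frac1n\sum_{i=1}^n\mathbb E|\hat\varphi_i-\varphi_i|,$$
where the expectation is over the algorithm's randomness.

We write $\operatorname{rms}_i(a_i)=(\frac1n\sum_i a_i^2)^{1/2}$ and $H_n=\sum_{k\le n}1/k$. Implied constants are absolute, and $n$ is larger than an absolute constant.

### 2.2 Differential privacy

**Definition 2.1 (Private query).** The answer $\hat\varphi_i$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\hat\varphi_i(D)\in O]\le e^\epsilon\Pr[\hat\varphi_i(D')\in O]+\delta$$
for every event $O$ and all $D,D'$ that differ in one point $z_j$ with $j\ne i$.

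For $\delta=0$ this is the model of [1]. It is achieved by adding Laplace noise of scale $\Delta/\epsilon$ to a statistic of sensitivity $\Delta$ [5].

An algorithm is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if its outputs on neighbouring datasets have Rényi divergence at most $\rho\gamma$ at every order $\gamma>1$.

**Definition 2.2 (Joint privacy [6, 7]).** The answers are jointly $\rho$-zCDP if, for every $j$, the vector $(\hat\varphi_i)_{i\neq j}$ is $\rho$-zCDP with respect to $z_j$.

We use three facts from [6]:

- Adding Gaussian noise of variance $\Delta^2/(2\rho)$ to each coordinate of a statistic with Euclidean sensitivity $\Delta$ gives $\rho$-zCDP.
- The parameter $\rho$ adds under composition.
- Changing $r$ points changes the output by at most $r^2\rho$ in Kullback–Leibler divergence.

## 3 Algorithms and analysis

### 3.1 Diminishing returns of second order

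The sensitivity of $\varphi_i$ is a second difference of the game: it measures how $z_j$ changes the marginal contribution of $z_i$. Stability controls only first differences of the validation loss.

The optimal *training objective* behaves better. Its first difference is $1/k$ times an average of loss differences, and stability applies again to those losses. We transfer this property to the validation loss by a difference quotient. For $0<t\le1$, define
$$F_C(t)=\min_w\{L_C(w)+tU(w)+R(w)\},\qquad v^t(C)=\frac{F_C(0)-F_C(t)}{t},$$
and put $v^0=v$. We call $v^t$ the game with *tilt* $t$.

**Lemma 3.1.** *Let $s,t\in[0,1]$, $|C|=k-1$ and $i\notin C$.*

*(a) $|v^t(S)-v^s(S)|\le c|t-s|/2$ for every coalition $S$.*

*(b) $|v^t_i(C)|\le 2c/k$.*

*(c) If $t>0$, replacing one data point of $C$ changes $v^t_i(C)$ by at most $\dfrac{10c}{t\,k(k-1)}$.*

Part (c) improves on (b) only when $t\gg1/k$. In that range, the bias allowed by (a) exceeds the marginal contribution itself. However, a bounded perturbation of a game cannot be strongly correlated with the presence of many different players. This reduces the bias for a typical point by the factor
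$$\omega_k=k^{-1/2}+(n-k+1)^{-1/2}.$$

**Lemma 3.2.** *Let $0\le K<n$ and $1\ge t_{K+1}\ge\dots\ge t_n>0$. Then*
$$\operatorname{rms}_i\Big(\frac1n\sum_{k>K}\big[\phi_i^k(v^{t_k})-\phi_i^k(v)\big]\Big)\le\frac cn\Big(t_{K+1}+\frac12\sum_{k>K}t_k\omega_k\Big).$$

### 3.2 Tilted Layered Shapley Algorithm

Layer $k$ has bias about $ct_k/\sqrt k$. A given point enters a coalition in that layer with probability about $k/n$, so the layer needs noise about $c/(\epsilon nkt_k)$. We choose $t_k$ to balance the two.

**Algorithm 1 (query for point $i$).**

1. Set $m=\lceil H_n^2\sqrt n\,\rceil$ and $t_k=(\epsilon n)^{-1/2}k^{-1/4}$. For $k\ge2$, set $d_k=c\min\{4,\ 10/((k-1)t_k)\}$.
2. Independently for $s=1,\dots,m$, draw $k_s$ with $\Pr[k_s=k]=1/(kH_n)$. Then draw a uniform $(k_s-1)$-subset $C_s$ of $N\setminus\{i\}$.
3. Compute
$$X=\frac{H_n}{nm}\sum_{s}k_s\,v_i^{t_{k_s}}(C_s),\qquad \Delta=\frac{H_n}{nm}\max_{j\ne i}\sum_{s:\,j\in C_s}d_{k_s}.$$
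4. Return $\hat\varphi_i=X+\mathrm{Lap}(\Delta/\epsilon)$.

**Theorem 3.3.** *Let $n^{-1/2}\le\epsilon\le1$. Algorithm 1 is $\epsilon$-differentially private and trains $O(\sqrt n\ln^2n)$ models. On every dataset,*
$$\operatorname{err}\le\Big(\frac1n\sum_i\mathbb E(\hat\varphi_i-\varphi_i)^2\Big)^{1/2}=O\big(c\,\epsilon^{-1/2}n^{-5/4}\big).$$

The proof applies unchanged in a Hilbert space, so it covers the kernel methods considered in [1].

### 3.3 A matching lower bound

**Theorem 3.4.** *Consider L2-regularized regression with the absolute loss, in dimension $n+1$ and with one suitable validation point. Let $n^{-1/2}\le\epsilon\le1$ and $\delta\le\epsilon/10$. If each answer is $(\epsilon,\delta)$-differentially private, then on some dataset*
$$\operatorname{err}=\Omega(c\,n^{-5/4}).$$
*If also $\epsilon\le1/(17\ln n)$, then on some dataset $\operatorname{err}=\Omega(c\,\epsilon^{-1/2}n^{-5/4})$.*

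For constant $\epsilon$, the construction pairs up the points. The secret label of one point decides on which side of the kink of the loss its partner lies. The partner accordingly moves the validation prediction up or down by about $\eta/n$.

Together the pairs move that prediction by about $\eta/\sqrt n$. This feeds back into each residual with size $\eta^2/\sqrt n$. The pairs act independently as long as the feedback is below $1/n$, which permits $\eta\approx n^{-1/4}$.

### 3.4 Jointly private Shapley values

A loss is a *linear-predictor loss* if $\ell(w,(x,y))=\ell_0(\langle w,x\rangle,y)$, where $\|x\|\le1$ and $\ell_0$ is convex and $G$-Lipschitz in its first argument.

We release the low layers directly. The high layers are summarized by two averaged models, from which each contributor can compute her own share.

**Algorithm 2 (all points).**

1. Set $K=\lceil(\rho n)^{2/3}\rceil$ and $\beta=(n\sqrt\rho)^{-1/2}$. For $k>K$, set $t_k=\max\{k^{-3/4},\beta k^{-1/4}\}$ and $a_k=1/(nkt_k)$. Let $A=\sum_{k>K}a_k$.
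2. Compute $\varphi_i^{\rm low}=\frac1n\sum_{k\le K}\phi_i^k(v)$ for all $i$.
3. Let $k$ have distribution $a_k/A$, and let $C$ be a uniform $(k-1)$-subset of $N$. Compute
$$u_0=\mathbb E\,w_C,\qquad u_1=\mathbb E\arg\min(L_C+t_kU+R),\qquad \pi=L_N(u_0)-L_N(u_1).$$
4. Add Gaussian noise to each of $\varphi^{\rm low},u_0,u_1,\pi$, with budget $\rho/4$ and the sensitivities in Appendix E. Mark the results with tildes.
5. Give contributor $i$ the answer $\hat\varphi_i=\tilde\varphi_i^{\rm low}+A\,[\ell_i(\tilde u_0)-\ell_i(\tilde u_1)-\tilde\pi]$.

**Theorem 3.5.** *Let $1/n\le\rho\le1$. For every linear-predictor loss, Algorithm 2 is jointly $\rho$-zCDP and has $\operatorname{err}=O(c\,\rho^{-1/6}n^{-7/6})$ on every dataset.*

**Theorem 3.6.** *Let $1/n\le\rho\le1$. There is a regression problem with the absolute loss, one validation point and a strongly convex regularizer for which every jointly $\rho$-zCDP algorithm has $\operatorname{err}=\Omega(c\,\rho^{-1/6}n^{-7/6})$ on some dataset.*

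### 3.5 Properties and other observations

**Stability is not enough.** Pair up the players, give them data $z_i\in\{\pm1\}$, and let $v(C)=\frac cn\sum z_iz_j$, summed over the pairs contained in $C$. Every marginal contribution is at most $c/n$ in absolute value. Yet $\varphi_i=cz_iz_j/(2n)$, where $j$ is the partner of $i$. For $\epsilon\le1$, inequality (5) in the appendix forces $\operatorname{err}=\Omega(c/n)$.

**Averaging over points is necessary.** In the regression problem of Theorem 3.4, one label can move one particular value by $\Omega(c/n)$ (end of Appendix D). No private algorithm can therefore promise error $o(c/n)$ to every point. For fixed $\epsilon$, Theorem 3.3 gives that accuracy to all but a vanishing fraction of them.

**Computation and data access.** Both algorithms assume exact minimization. Unlike the algorithm of [1], Algorithm 1 reads most of the data. Algorithm 2 uses exact averages over coalitions, and we make no claim about its running time. The lower bounds hold regardless of computation.

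## 4 Related Work

**Private data valuation.** The closest work is [1], from which we take the query model, the setting and the use of layers. Wang et al. [8] obtain collusion-resistant private values for a threshold nearest-neighbour utility, whose Shapley values depend on three counts. That utility has also been studied under local privacy [10]. Fu, Wang and Chandrasekaran [9] survey the area and identify sensitivity as the main obstacle for coalition-based methods. We know of no earlier private algorithm with error $o(c/n)$ for the class studied here.

**Shapley values of stable learners.** Stability of regularized ERM is due to Bousquet and Elisseeff [4]. Jia et al. [3] deduced that the values of a stable learner differ by $O(\ln n/n)$. Tamine et al. [11] identify a leading term of this order, with remainder $O(1/n)$, for smooth utilities and independently sampled contributors.

**Techniques.** Adding a small multiple of an outer loss to an inner objective is the idea behind equilibrium propagation [14] and penalty methods for bilevel optimization [15], including private ones [16]. Ko et al. [12] and Jain, Montanari and Sasoglu [13] use the resulting symmetry between training and validation points for data attribution. The analysis in [13] assumes smoothness. We use the device to reduce sensitivity, and control its bias without smoothness.

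Inequality (3) below is the usual level-one Bessel inequality on a slice of the cube. Letting each contributor combine a public signal with her own data is the billboard technique [19]. The square-root function in Appendix F adapts the standard example showing that concentration on the cube fails for nonconvex Lipschitz functions [17].

## 5 Conclusion

Regularized ERM can be valued privately with polynomially smaller error than its stability suggests. The optimal exponent is $5/4$ for single queries. For linear predictors under joint zCDP, it is $7/6$.

Some cases remain open:

- A factor $O(\sqrt{\ln n})$ separates Theorems 3.3 and 3.4 for intermediate $\epsilon$.
- Theorem 3.6 uses a specially built regularizer in exponential dimension. The joint rate may be better for the L2 regularizer, or under approximate differential privacy.
- Our lower bounds use nonsmooth problems, and do not rule out smaller error for a particular smooth loss.

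**Social impact.** A guarantee on average can leave individual contributors with inaccurate values, and Subsection 3.5 shows that this cannot be avoided. A service that pays by these estimates should say so. If contributors may share their answers, the single-query guarantee is not sufficient.

## A Proof of Lemma 3.1

We use two standard facts.

**(S)** If $f,f'$ are $\lambda$-strongly convex and $f-f'$ is $\gamma$-Lipschitz, then their minimizers satisfy $\|w-w'\|\le\gamma/\lambda$. Indeed, adding the two strong convexity inequalities gives $\lambda\|w-w'\|^2\le(f-f')(w')-(f-f')(w)$.

**(E)** Suppose $g$ is Lipschitz and $f+ag$ is $\lambda$-strongly convex for $a\in[0,1]$, with minimizer $w_a$. Then $\min(f+g)-\min f=\int_0^1g(w_a)\,da$. Indeed, the increment of the minimum from $a$ to $b$ lies between $(b-a)g(w_b)$ and $(b-a)g(w_a)$, and $w_a$ is continuous by (S).

Let $w_C^t$ attain $F_C(t)$. By (E),
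$$v^t(C)=-\int_0^1U(w_C^{at})\,da.\tag{1}$$
By (S), $\|w_C^{at}-w_C^{as}\|\le a|t-s|G/\lambda$ for every coalition, which gives (a).

Put $\psi=\ell_i-L_C$. This function is $2G$-Lipschitz, and $L_{C\cup\{i\}}=L_C+\psi/k$. Adding $i$ therefore moves each model in (1) by at most $2G/(\lambda k)$, which gives (b).

For (c), let $w_{a,s}$ minimize $(1-a/k)L_C+(a/k)\ell_i+sU+R$. Applying (E) in $a$, at $s=0$ and at $s=t$, gives
$$v_i^t(C)=\frac1{kt}\int_0^1\big[\psi(w_{a,0})-\psi(w_{a,t})\big]\,da.\tag{2}$$
Replacing a point of $C$ has two effects on the integrand.

- Each of the two models moves by at most $2G/(\lambda(k-1))$. This contributes at most $8c/(k-1)$.
- The function $\psi$ changes by a $2G/(k-1)$-Lipschitz function. The two models are within $tG/\lambda$ of each other, so this contributes at most $2ct/(k-1)$.

Since $t\le1$, (c) follows. ∎

## B Proof of Lemma 3.2

For a set function $g$, let $\bar g_k$ be its mean over $k$-subsets. We first show that if $|g|\le b$ on sets of sizes $k-1$ and $k$, then
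$$\operatorname{rms}_i\big(\phi_i^k(g)-(\bar g_k-\bar g_{k-1})\big)\le b\,\omega_k.\tag{3}$$

Let $S$ be a uniform $k$-subset, and put
$$\gamma_i=\mathbb E[g(S)\mid i\in S]-\bar g_k=\tfrac nk\operatorname{Cov}(g(S),\mathbf 1_{i\in S}).$$
The covariance matrix of the indicators has largest eigenvalue $\frac{k(n-k)}{n(n-1)}\le\frac kn$. For a unit vector $u$, Cauchy–Schwarz gives $\sum_iu_i\gamma_i\le\frac nk\,b\sqrt{k/n}$. Hence $\operatorname{rms}_i(\gamma_i)\le b/\sqrt k$.

Apply the same argument to the complement of a uniform $(k-1)$-subset $C$. It bounds the rms of $\mathbb E[g(C)\mid i\notin C]-\bar g_{k-1}$ by $b/\sqrt{n-k+1}$. Subtracting proves (3).

Now take $g^{(k)}=v^{t_k}-v$ in layer $k$. By Lemma 3.1(a), we may use $b=ct_k/2$. The mean terms sum to
$$\bar g^{(n)}_n-\bar g^{(K+1)}_K+\sum_{k=K+1}^{n-1}\big(\bar g^{(k)}_k-\bar g^{(k+1)}_k\big).$$
By Lemma 3.1(a) again, this has absolute value at most $\frac c2[t_n+t_{K+1}+(t_{K+1}-t_n)]=ct_{K+1}$. The triangle inequality completes the proof. ∎

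The rearrangement inequality gives a bound that we use twice:
$$\sum_{k=1}^nk^{-1/4}\omega_k\le2\sum_{k=1}^nk^{-3/4}\le8n^{1/4}.\tag{4}$$

## C Proof of Theorem 3.3

Each sampled coalition requires four minimizations, which gives the training count.

**Privacy.** The sampled index sets, and hence $\Delta$, do not depend on the data. Condition on them. By Lemma 3.1(b) and (c), replacing $z_j$ changes the $s$th summand of $X$ by at most $d_{k_s}$ if $j\in C_s$. It leaves the other summands unchanged. So $X$ has sensitivity at most $\Delta$, and the Laplace mechanism applies.

**Bias.** We have $\mathbb EX=\frac1n\sum_k\phi_i^k(v^{t_k})$. By Lemma 3.2 with $K=0$ and (4), the rms bias is at most
$$\frac cn(\epsilon n)^{-1/2}(1+4n^{1/4})\le5c\,\epsilon^{-1/2}n^{-5/4}.$$

**Sampling error.** Each summand is at most $2c$ in absolute value. The standard deviation of $X$ is therefore at most $2cH_n/(n\sqrt m)\le2cn^{-5/4}$.

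**Noise.** Write $\Delta=\max_j\Delta_j$. Each $\Delta_j$ is a sum of independent terms in $[0,B]$, where $B=4cH_n/(nm)\le4cn^{-3/2}/H_n$. Its mean satisfies
$$\mathbb E\Delta_j\le\frac1n\sum_{k=2}^n\frac1k\cdot\frac{k-1}{n-1}\cdot\frac{10c}{(k-1)t_k}\le80c\sqrt\epsilon\,n^{-5/4}=:\mu.$$
Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{\Delta_j/B}\le e^{2\mu/B}$. Markov's inequality and a union bound give
$$\Pr[\Delta>2\mu+B(\ln n+x)]\le e^{-x}\qquad(x\ge0).$$
Hence $(\mathbb E\Delta^2)^{1/2}\le2\mu+B(\ln n+\sqrt2)$. This is $O(c\sqrt\epsilon\,n^{-5/4})$ because $\epsilon\ge n^{-1/2}$. The Laplace noise has second moment $2\mathbb E\Delta^2/\epsilon^2$. Adding the three errors proves the theorem. ∎

## D Proof of Theorem 3.4

Rescaling models, labels and objective reduces the problem to $G=\lambda=1$. Thus $\ell(w,(x,y))=|\langle w,x\rangle-y|$ with $\|x\|\le1$, and $R(w)=\|w\|^2/2$. The validation point is $(e_0,1)$. Since $\|w_S\|\le1$, we have $v(S)=\langle w_S,e_0\rangle-1$.

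Take $r=1$ for the first claim. For the second, take $r=\lfloor1/\epsilon\rfloor\ge16\ln n$. In both cases $r\le\sqrt n$ and $r\epsilon\le1$. We prove that $\operatorname{err}=\Omega(\sqrt r\,n^{-5/4})$.

**A two-point bound.** Suppose $D^+$ and $D^-$ differ in at most $r$ points other than $i$. By group privacy, every event $O$ of the answer satisfies $\Pr_-(O)\le e\Pr_+(O)+\delta'$, where $\delta'\le\delta(e-1)/\epsilon<0.18$. Hence $\Pr_+(O)+\Pr_-(O^c)\ge0.3$. Let $O$ be the event that the answer is closer to $\varphi_i(D^-)$ than to $\varphi_i(D^+)$. Then
$$\mathbb E_+|\hat\varphi_i-\varphi_i|+\mathbb E_-|\hat\varphi_i-\varphi_i|\ge0.15\,|\varphi_i(D^+)-\varphi_i(D^-)|.\tag{5}$$

**The datasets.** Put $\alpha=1/64$ and $\eta=\alpha\,(r/(3\sqrt n))^{1/2}$. Form $\lfloor n/(2r)\rfloor$ blocks, each with $r$ *probes* and $r$ *keys*. All remaining points are $(0,0)$. There are at least $n/4$ probes.

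Block $b$ has its own basis vectors $e_{b,+},e_{b,-}$ and two signs $h_b,\xi_b$. Each probe $i$ has a sign $\sigma_i$. All signs are independent and uniform. The points of block $b$ are
$$\text{probe }i:\ \big(\alpha e_{b,\sigma_i}+\eta e_0,\ 4\alpha^2\xi_b/n\big),\qquad\text{key}:\ \big((e_{b,-}-e_{b,+})/2,\ h_b\big).$$
For a probe $i$ in block $b$, put $\zeta_i=\sigma_ih_b$. Flipping $h_b$ changes only the $r$ keys of that block. Applying (5) with the other signs fixed, and then averaging, gives
$$\mathbb E|\hat\varphi_i-\varphi_i|\ge0.15\,\mathbb E[\zeta_i\varphi_i].$$
It remains to show that $\sum_{\text{probes}}\mathbb E[\zeta_i\varphi_i]=\Omega(\eta)$.

**The trained model.** Fix a coalition $S$ of size $k\ge1$. Suppose it contains $M_b$ keys of block $b$, and $P_{b,\sigma}$ probes of that block with sign $\sigma$.

The optimality condition is $kw_S=\sum_{j\in S}s_jx_j$. Here $s_j\in[-1,1]$, and $s_j$ is the sign of the residual $y_j-\langle w_S,x_j\rangle$ whenever that residual is nonzero. Keys have $|\langle w_S,x_j\rangle|<1$, so their multiplier is $h_b$.

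Let $q_{b,\sigma}$ be the sum of the multipliers of the probes of type $(b,\sigma)$, and let $Q=\sum q_{b,\sigma}$. Then $v(S)=\eta Q/k-1$. The residual of a probe of this type, multiplied by $k/\alpha^2$, equals
$$\frac{4\xi_bk}n+32\sigma h_bM_b-\frac{rQ}{3\sqrt n}-q_{b,\sigma}.$$
Write $[x]_P$ for $x$ clipped to $[-P,P]$. The sign condition on the multipliers gives
$$Q=\sum_{b,\sigma}\Big[\frac{4\xi_bk}n+32\sigma h_bM_b-\frac{rQ}{3\sqrt n}\Big]_{P_{b,\sigma}}.\tag{6}$$
The right side is nonincreasing in $Q$, so this equation determines $Q$.

**Every coalition contributes with the right sign.** Let $Q_b^\pm$ be the solution when $h_b=\pm1$ and the other signs are fixed. Define
$$T_b=\tfrac12(P_{b,+}-P_{b,-})(Q_b^+-Q_b^-).$$
Suppose $P_{b,+}\ge P_{b,-}$. Then $\chi(x)=[x]_{P_{b,+}}-[x]_{P_{b,-}}$ is nondecreasing. Changing $h_b$ from $-1$ to $1$ adds $\chi(x+32M_b)-\chi(x-32M_b)\ge0$ to the right side of (6), where $x=4\xi_bk/n-rQ/(3\sqrt n)$. So $Q_b^+\ge Q_b^-$. The other case is symmetric, and therefore $T_b\ge0$ always.

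A coalition without $i$ has utility independent of $\sigma_i$, so it contributes nothing to $\mathbb E[\zeta_i\varphi_i]$. With $S_k$ a uniform $k$-subset, it follows that
$$\sum_{\text{probes}}\mathbb E[\zeta_i\varphi_i]=\sum_{k=1}^n\frac1k\,\mathbb E\Big[v(S_k)\sum_{\text{probes }i\in S_k}\zeta_i\Big]=\sum_{k=1}^n\frac\eta{k^2}\sum_b\mathbb E\,T_b(S_k).\tag{7}$$

**Large coalitions contribute enough.** Let $k\ge n/2$. Call $S$ *regular* if $r=1$, or if $M_b\ge r/4$ for all $b$. Fix a regular $S$. Give each of its probes the sign $\zeta_i$ if $M_b>0$, and the sign $\xi_b$ otherwise. The latter case occurs only when $r=1$, so these signs are independent and uniform. Let $Z$ be their sum.

If $|Z|\le3\sqrt n$, then $Q=Z$ solves (6), because every clip saturates with the assigned sign:

- when $M_b>0$, we have $32M_b-4-r\ge r$;
- when $M_b=0$, we have $4k/n-r\ge1=r$.

Fix a block with $M_b>0$. By Chebyshev's inequality, the other blocks contribute at most $2\sqrt n$ to $|Z|$ with probability at least $3/4$. This event is independent of the signs in block $b$. On it, $Q=Z$ for both values of $h_b$, so $T_b=(P_{b,+}-P_{b,-})^2$. Averaging over the signs shows that $\mathbb ET_b$ is at least $3/4$ times the number of probes of block $b$ in $S$.

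For each probe, consider the event that $S_k$ is regular and contains both the probe and a key of its block. This event has probability at least $1/5$:

- For $r=1$, its probability is $k(k-1)/(n(n-1))$.
- For $r\ge16\ln n$, Hoeffding's inequality for sampling without replacement [18] gives $\Pr[M_b<r/4]\le e^{-r/8}\le n^{-2}$. The probability is then at least $1/2-1/n$.

Thus $\sum_b\mathbb ET_b(S_k)\ge3n/80$ for every $k\ge n/2$, and (7) is at least $3\eta/160$. Some choice of signs therefore has $\operatorname{err}=\Omega(\eta/n)=\Omega(\sqrt r\,n^{-5/4})$. ∎

**A single point.** Take only one block, with $r=1$ and $\eta=\alpha$. When both of its points are present, the optimality condition becomes $Q=[4\xi k/n+32\sigma h-Q]_1$, so $Q=\sigma h$. Otherwise the utility does not depend on $h$. Flipping the key's label therefore moves the probe's value by $\frac1n\sum_k\frac{k-1}{n-1}\cdot\frac{2\alpha}k\ge\alpha/n$, as claimed in Subsection 3.5.

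## E Proof of Theorem 3.5

Subtract a constant from each loss so that $\ell_j(w_\emptyset)=0$. This changes neither the games nor the algorithm. By (S), every $w_C^t$ is within $2G/\lambda$ of $w_\emptyset$. Hence $|\ell_j|\le2c$ at these models and at their averages. For large $n$ we have $K\le n/2$.

**Low layers.** Let $D,D'$ differ at $j$. On the players $N\setminus\{j\}$, define $g(T)=v_D(T\cup\{j\})-v_{D'}(T\cup\{j\})$. By (S), $|g(T)|\le2c/(|T|+1)$. For $i\ne j$, conditioning on whether the coalition contains $j$ gives
$$\varphi_i^{\rm low}(D)-\varphi_i^{\rm low}(D')=\frac1{n(n-1)}\sum_{l=1}^{K-1}l\,\phi_i^l(g).$$
Apply (3) with $n-1$ players and $b=2c/l$. The centred terms contribute at most $\sum_l4c\,l^{-1/2}\le8c\sqrt K$ to the rms of the sum. The mean terms contribute
$$\Big|(K-1)\bar g_{K-1}-\sum_{l=0}^{K-2}\bar g_l\Big|\le2c+2cH_K\le6c\sqrt K.$$
So $(\varphi_i^{\rm low})_{i\ne j}$ has Euclidean sensitivity at most $14c\sqrt K/(n\sqrt{n-1})$. The noise in each coordinate has standard deviation $O(\frac cn(\rho n)^{-1/6})$.

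**Privacy.** Given $k$, point $j$ lies in $C$ with probability $(k-1)/n$. When it does, replacing it moves either model by at most $2G/(\lambda(k-1))$. Thus $u_0$ and $u_1$ each have sensitivity at most $2G/(\lambda n)$. The sensitivity of $\pi$ is at most $12c/n$, with $4c/n$ from the models and $8c/n$ from the replaced loss.

The answers to all $i\neq j$ are a function of these four Gaussian releases and the unchanged points. Composition gives joint $\rho$-zCDP.

**Tilting the high layers.** Splitting the sum at $n/2$ shows that $\sum_{k>K}k^{-3/4}\omega_k=O(K^{-1/4})$. By Lemma 3.2 and (4), replacing $v$ by $v^{t_k}$ in the layers $k>K$ costs
$$O\big(\tfrac cn(K^{-1/4}+\beta n^{1/4})\big)=O\big(\tfrac cn(\rho n)^{-1/6}\big),$$
since $\beta n^{1/4}=(\rho n)^{-1/4}$.

**Reduction to two models.** In this step, expectations are over $(k,C)$ from step 3 of the algorithm. Put $\theta=c\,\mathbb E[1/k+t_k^2]$. Since $\beta\le1$,
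$$A\theta=\frac cn\sum_{k>K}\Big(\frac1{k^2t_k}+\frac{t_k}k\Big)=O\Big(\frac cnK^{-1/4}\Big).$$

A uniform $(k-1)$-subset can be coupled to its version conditioned on containing, or on avoiding, a given point so that the two differ by at most one exchange. An exchange changes $\ell_i(w_C^s)$ and $L_C(w_C^s)$ by $O(c/k)$. Also, replacing $w_{a,s}$ by $w_C^s$ changes the integrand of (2) by $O(c/k)$. Therefore
$$\frac1n\sum_{k>K}\phi_i^k(v^{t_k})=A\,\mathbb E\big[(\ell_i-L_C)(w_C^0)-(\ell_i-L_C)(w_C^{t_k})\big]+O(A\theta).\tag{8}$$

Let $W$ be either $w_C^0$ or $w_C^{t_k}$, and let $u=\mathbb EW$. Given $k$, the mean of $L_C(W)$ is $\frac1n\sum_j\mathbb E[\ell_j(W)\mid k,\ j\in C]$. The coupling therefore shows that $\Gamma=\mathbb E[L_N(W)-L_C(W)]$ satisfies $|\Gamma|=O(\theta)$.

By optimality and (S),
$$(L_C+R)(W)\le(L_C+R)(w_C^0)+ct_k^2\le(L_C+R)(u)+ct_k^2.$$
Take expectations and use $\mathbb ER(W)\ge R(u)$. This gives $\mathbb EL_N(W)-L_N(u)\le\Gamma+\theta=O(\theta)$.

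The left side is the average $\bar J$ of the gaps $J_i=\mathbb E\ell_i(W)-\ell_i(u)$. Each gap is nonnegative because $\ell_i$ is convex. Hence
$$\mathbb E(\ell_i-L_C)(W)-(\ell_i-L_N)(u)=J_i-\bar J+\Gamma$$
has average absolute value $O(\theta)$. So (8) equals $A[\ell_i(u_0)-\ell_i(u_1)-\pi]$ up to an average error $O(A\theta)$.

**Noise in the high layers.** A linear-predictor loss sees only the component of the model noise along $x_i$. The noise therefore changes the bracket in step 5 by $O(c/(n\sqrt\rho))$ in expectation. Since $A\le4n^{1/4}/(n\beta)$, the resulting error is $O(\frac cn(\rho n)^{-1/4})$.

Every error term is $O(\frac cn(\rho n)^{-1/6})$, which proves the theorem. ∎

## F Proof of Theorem 3.6

We build an instance with $G=1$ and $\lambda=1/2$. Other values follow by rescaling.

**The datasets.** Let $p=2\lfloor n/4\rfloor$ and $r=\lfloor\sqrt{n/\rho}/10\rfloor\le n/10$. Take orthonormal vectors $e_0,e_1,\dots,e_p$, and one further vector $e_h$ for each $h\in\{\pm1\}^p$ with $\sum_ih_i=0$.

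The dataset $D_h$ has $p$ probes with features $e_1,\dots,e_p$ and $r$ keys with feature $e_h$. Its remaining points have feature $0$. Every label is $2$, and the validation point is $(e_0,2)$.

**A Lipschitz function of the mean.** Consider a coalition of $D_h$ with size $k$, probe set $P$, $M$ keys and mean feature $\mu$. Put $Z=\sum_{i\in P}h_i$ and $Z_+=\max\{Z,0\}$, and define
$$f(\mu)=\frac1{2k}\min\{\sqrt{Z_+},\,M\}.$$
The empty coalition has $\mu=0$ and $f=0$. We claim that any two coalitions satisfy $|f(\mu)-f(\mu')|\le\|\mu-\mu'\|$. In particular, $f$ is well defined.

For two nonempty coalitions of the same $D_h$, compare both with the sum of $h_i$ over $P\cap P'$. This gives
$$\Big|\frac{\sqrt{Z_+}}k-\frac{\sqrt{Z'_+}}{k'}\Big|\le\frac{\sqrt{|P\setminus P'|}}k+\sqrt{|P\cap P'|}\,\Big|\frac1k-\frac1{k'}\Big|+\frac{\sqrt{|P'\setminus P|}}{k'}\le\sqrt3\,\|\mu-\mu'\|.$$
Since $M/k=\langle\mu,e_h\rangle$ is a coordinate of $\mu$, the claim follows in this case.

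If $h\ne h'$, then $0\le f(\mu)\le\langle\mu-\mu',e_h\rangle$, and likewise for $\mu'$. The same bound covers the empty coalition. This proves the claim.

**The regularizer.** Put $w(\mu)=\mu+f(\mu)e_0$, so that $\|w(\mu)-w(\mu')\|^2\le2\|\mu-\mu'\|^2$. Define
$$R(w)=\max_\mu\Big\{\langle\mu,w\rangle-\tfrac12\|\mu\|^2+\tfrac14\|w-w(\mu)\|^2\Big\},$$
where $\mu$ ranges over the means of all coalitions of all the datasets $D_h$. This function is $\frac12$-strongly convex and does not depend on $h$. The distance bound gives $R(w(\mu))=\frac12\|\mu\|^2$.

A nonempty coalition $S$ with mean $\mu$ has $L_S(w)\ge2-\langle\mu,w\rangle$. Hence $L_S+R\ge2-\frac12\|\mu\|^2$, with equality at $w(\mu)$. Similarly, $R$ is minimized at $0$. Therefore $w_S=w(\mu)$ and $v(S)=f(\mu)-2$ for every coalition.

**The gap between values.** By symmetry, probe $i$ has value $\varphi_+$ or $\varphi_-$ according to the sign $h_i$. These two numbers do not depend on $h$. Take probes with $h_i=1$ and $h_{i'}=-1$. The difference formula for Shapley values [3] states that
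$$\varphi_+-\varphi_-=\frac1{n-1}\sum_{k=1}^{n-1}\mathbb E\big[v(T\cup\{i\})-v(T\cup\{i'\})\big],$$
where $T$ is a uniform $(k-1)$-subset of $N\setminus\{i,i'\}$. Every bracket is nonnegative.

Let $K=\lceil(64n/r)^{4/3}\rceil=\Theta((\rho n)^{2/3})$. For large $n$ we have $2K<n$. Fix $K\le k\le2K$.

- The sum $Z$ over $T$ is symmetric and has variance at most $k$. So $\Pr[0\le Z\le2\sqrt k]\ge3/8$.
- The number $M$ of keys in $T$ has mean at least $rk/(2n)\ge32k^{1/4}$ and variance at most its mean. So $\Pr[M<16k^{1/4}]\le1/8$.

With probability at least $1/4$, both $0\le Z\le2\sqrt k$ and $M\ge16k^{1/4}$ hold. The bracket is then
$$\frac{\sqrt{Z+1}-\sqrt{(Z-1)_+}}{2k}\ge\frac{k^{-5/4}}7.$$
Summing over $k$ gives $\varphi_+-\varphi_-=\Omega(K^{-1/4}/n)=\Omega(\rho^{-1/6}n^{-7/6})$.

**The information bound.** Draw $h$ uniformly. Guess each $h_i$ by comparing $\hat\varphi_i$ with the midpoint of $\varphi_+$ and $\varphi_-$. Let $\hat h$ be the guess, and let $q$ be the average probability of a wrong sign.

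Any two datasets $D_h$ differ only in their $r$ keys, and the probes' answers are $\rho$-zCDP with respect to each key. Hence the mutual information satisfies $I(h;\hat h)\le r^2\rho\le n/100\le0.03p$.

Let $\mathsf h$ be the binary entropy in nats. Subadditivity and concavity give $H(h\mid\hat h)\le p\,\mathsf h(q)$. Also, $H(h)\ge p\ln2-\ln(p+1)$. Thus $\mathsf h(q)\ge\ln2-0.03-o(1)$, which forces $q\ge1/4$ for large $n$.

Each wrong sign implies an error of at least $(\varphi_+-\varphi_-)/2$. Some $D_h$ therefore has
$$\operatorname{err}\ge\frac{p}{8n}(\varphi_+-\varphi_-)=\Omega(\rho^{-1/6}n^{-7/6}).\qquad∎$$
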